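# Repairing the Chain Mechanism under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph statistics often have a local sensitivity far below their global sensitivity. The chain mechanism of Lu and Miklau was designed to exploit this gap, and their main theorem asserts that it is $\sum_i\epsilon_i$-differentially private. That theorem is false as stated, and its authors later withdrew the mechanism.

We give a counterexample and a short proof of a corrected theorem. Two changes restore the exact budget $\sum_i\epsilon_i$, with $\delta=0$, for every real-valued graph query and every chain length: the noisy sensitivity bounds are kept secret, and small ones are raised slightly. The answer stays unbiased, and its mean squared error grows by a factor of at most 1.06 per link. A variant with a longer proof has the same privacy guarantee and no increase in error.

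**Categories and Subject Descriptors:** H.2.7 [Database Administration]

**Keywords:** Differential privacy; Local sensitivity; Graph statistics

## 1. INTRODUCTION

Network models are often fitted to relationships that the people involved wish to keep confidential. An exponential random graph model (ERGM) can be fitted from a few sufficient statistics, so it is enough to release those privately. The obstacle is that one edge can change a statistic greatly on some graphs, even when it has little effect on the graph at hand.

Lu and Miklau [7] proposed calibrating Laplace noise to a noisy upper bound on the local sensitivity. The noise in that bound is calibrated to a second noisy bound, and so on along a chain. Their main result, Theorem 3.7 of [7], says that publishing the answer together with all the bounds satisfies pure differential privacy.

**That statement is false, so it has no proof, simpler or otherwise.** The existence of an error is known: the authors acknowledge it in a revised version [8], which substitutes an $(\epsilon,\delta)$-private mechanism. Here we show that the pure guarantee can be kept for the answer itself.

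Our proof rests on one observation. The probability of any event under Laplace noise, multiplied by the noise scale, is nondecreasing in that scale. With a suitable floor on the bounds, every link of the chain preserves this property. It supplies the half of the privacy inequality that one-sided noise lacks.

### Contributions

- We show that the published mechanism needs $\delta\ge 1-e^{-\epsilon_n}$ whenever its top link $n$ adds noise, and that this is exact for one link (Section 3.1).
- We prove that a mechanism with secret, floored bounds is $\sum_i\epsilon_i$-differentially private (Section 3.2). The proof is one monotonicity lemma and one hybrid argument, and it uses no outside result.
- We bound the cost of the repair in mean squared error, and remove that cost by shifting the noise (Section 3.3).
- We apply the repair to the alternating $k$-triangle and $k$-twopath statistics (Section 3.4).

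## 2. BACKGROUND

### 2.1 Differential privacy

Inputs are simple graphs on a fixed finite vertex set. Two graphs are *neighbors* if they differ in one edge.

**Definition 2.1** (Differential privacy [4]). An algorithm $\mathcal K$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $x,x'$ and measurable sets $O$,
$$\Pr[\mathcal K(x')\in O]\le e^{\epsilon}\Pr[\mathcal K(x)\in O]+\delta .$$
When $\delta=0$ it is $\epsilon$-differentially private, and the guarantee is called *pure*.

We write $\mathit{Lap}(b)$ for a variable with density $e^{-|t|/b}/(2b)$. The variables $E,E_1,E_2,\dots$ have density $e^{-s}$ on $[0,\infty)$. All draws are independent, and all privacy parameters $\epsilon_i$ are positive.

### 2.2 Sensitivity chains

The *local sensitivity* $\mathsf{LS}_f(x)$ of a real-valued query $f$ is the maximum of $|f(x)-f(x')|$ over neighbors $x'$ of $x$ [10]. The *global sensitivity* is $\mathsf{GS}_f=\max_x\mathsf{LS}_f(x)$.

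**Definition 2.2.** A *chain* for $f$ with $n\ge1$ links consists of $l_0=f$, nonnegative functions $l_1,\dots,l_n$, and a constant $l_{n+1}=g>0$, such that
$$|l_i(x)-l_i(x')|\le l_{i+1}(x)\qquad(0\le i\le n)\tag{1}$$
for all neighbors $x,x'$. It is *exact* if $l_i=\mathsf{LS}_{l_{i-1}}$ for $1\le i\le n$ and $g=\mathsf{GS}_{l_n}$.

The theorem in [7] concerns exact chains, while its applications use upper bounds. Requiring $g>0$ loses nothing. If $g=0$, then $l_n$ is constant, and the top link adds no noise and can be deleted. If all links are deleted, the ordinary Laplace mechanism remains.

## 3. PERTURBING GRAPH STATISTICS

We first locate the failure of the published mechanism, then give the repair and its error. The remaining proofs are in the Appendix.

### 3.1 The published mechanism

**Algorithm 1** Chain mechanism [7]

> **Require:** graph $x$, a chain for $f$, parameters $\epsilon_0,\dots,\epsilon_n$
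> 1. Set $y_{n+1}=g$.
> 2. For $i=n,\dots,1$, set $b_i=y_{i+1}/\epsilon_i$ and $y_i=l_i(x)+b_iE_i$.
> 3. Set $\tilde y=f(x)+\mathit{Lap}(y_1/\epsilon_0)$.
> 4. Return $\tilde y,y_1,\dots,y_n$.

**Theorem 3.1.**

*(a) On an exact chain, Algorithm 1 is not $(\epsilon,\delta)$-differentially private for any finite $\epsilon$ and any $\delta<1-e^{-\epsilon_n}$.*

*(b) On any chain, it is $\big(\epsilon_0,\,1-e^{-(\epsilon_1+\dots+\epsilon_n)}\big)$-differentially private.*

To prove (a), choose neighbors with $l_n(x')=l_n(x)+g$. The event $y_n<l_n(x')$ has probability $1-e^{-\epsilon_n}$ on $x$ and probability zero on $x'$. The argument in [7] misses this event because it divides two exponential densities without accounting for their different supports.

**Example 3.2.** Let $f$ count triangles on at least three vertices, and let $n=1$. In the exact chain, $l_1$ is the largest number of common neighbors of two vertices, and $g=1$. Let $x$ have a single edge, and let $x'$ extend it to a two-edge path. Then $l_1(x)=0$ and $l_1(x')=1$, so observing $y_1<1$ rules out $x'$.

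The next lemma shows why the repair makes two changes. Published bounds that are always valid cannot improve on global sensitivity, and secrecy alone is insufficient.

**Lemma 3.3.**

*(a) Suppose an $\epsilon$-differentially private algorithm outputs $y\ge\mathsf{LS}_f(x)$ almost surely on every $x$. Then $y\ge\mathsf{GS}_f$ almost surely on every $x$.*

*(b) In Example 3.2, the output $\tilde y$ alone is not $\epsilon$-differentially private for any finite $\epsilon$.*

### 3.2 The hidden chain mechanism

The failure in Lemma 3.3(b) comes from scales close to zero. We raise them with the floor function
$$\psi(s)=\sup_{r\ge0}\,(s+r)e^{-r}=\begin{cases}e^{s-1},&s\le1,\\ s,&s\ge1.\end{cases}\tag{2}$$
This function is positive and increasing, it satisfies $\psi(s)\ge s$, and $e^s/\psi(s)$ is nondecreasing.

**Algorithm 2** Hidden chain mechanism

> **Require:** graph $x$, a chain for $f$, parameters $\epsilon_0,\dots,\epsilon_n$
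> 1. Set $y_{n+1}=g$.
> 2. For $i=n,\dots,1$, set $b_i=y_{i+1}/\epsilon_i$ and $y_i=b_i\,\psi\big(l_i(x)/b_i+E_i\big)$.
> 3. Return only $\tilde y=f(x)+\mathit{Lap}(y_1/\epsilon_0)$.

Step 2 agrees with the published step whenever $l_i(x)+b_iE_i\ge b_i$.

**Theorem 3.4** (Main theorem). *On any chain, Algorithm 2 is $\sum_{i=0}^n\epsilon_i$-differentially private.*

Call $h:(0,\infty)\to[0,1]$ *regular* if $y\,h(y)$ is nondecreasing. The theorem follows by applying the next lemma at each link.

**Lemma 3.5.** *Let $h$ be regular. For $l\ge0$ and $b>0$, put $H(l,b)=\mathbb E\big[h\big(b\,\psi(l/b+E)\big)\big]$. Then:*

*(a) $H(l,\cdot)$ is regular.*

*(b) $H(l',b)\le e^{|l-l'|/b}H(l,b)$ for all $l,l'\ge0$.*

### 3.3 Error analysis

Fix the graph, the chain and the parameters. Let $\mathrm{MSE}_1$ be the mean squared error of $\tilde y$ in Algorithm 1, which is the quantity studied in Theorem 3.9 of [7].

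**Theorem 3.6.** *Algorithm 2 is unbiased, and its mean squared error is at most $1.06^n\,\mathrm{MSE}_1$.*

This loss can be removed. The *shifted mechanism* is Algorithm 2 with each $E_i$ replaced by $E_i-\frac13$. Its $y_i$ can fall below $l_i(x)$, so its privacy needs an additional averaging argument.

**Theorem 3.7.** *On any chain, the shifted mechanism is $\sum_{i=0}^n\epsilon_i$-differentially private and unbiased, and its mean squared error is at most $\mathrm{MSE}_1$.*

### 3.4 Alternating statistics

Let $x_{ij}$ indicate the edge $ij$, and let $C_{ij}$ count the common neighbors of $i$ and $j$. Write $C_{\max}=\max_{i<j}C_{ij}$, and let $d_{\max}$ be the maximum degree. For $\lambda\ge1$, put $\phi(c)=\lambda\big(1-(1-1/\lambda)^c\big)$, with $0^0=1$. In closed form, the alternating $k$-triangle and $k$-twopath statistics [11] are
$$T(x)=\sum_{i<j}x_{ij}\,\phi(C_{ij}),\qquad U(x)=\sum_{i<j}\phi(C_{ij}).$$

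We use the sensitivity bounds of [7], and verify them here. Toggling the edge $uv$ changes only the counts $C_{vw}$ with $w\ne v$ adjacent to $u$, and $C_{uw}$ with $w\ne u$ adjacent to $v$. Each changes by one. There are at most $2d_{\max}$ such pairs, and $2C_{uv}$ of them are edges. Also, $0\le\phi\le\lambda$ and $0\le\phi(c+1)-\phi(c)\le1$. We may therefore take $l_1=\lambda+2C_{\max}$ for $T$ and $l_1=2d_{\max}$ for $U$, with $g=2$ in both cases.

By Theorem 3.7, either statistic has an unbiased, $(\epsilon_0+\epsilon_1)$-differentially private release with mean squared error at most
$$\frac{2}{\epsilon_0^2}\left[\Big(l_1(x)+\frac2{\epsilon_1}\Big)^2+\frac4{\epsilon_1^2}\right].$$

Any ERGM estimator that reads only the released answers inherits their privacy. The Bayesian estimator in Example 4.2 of [7] also reads $y_1,\dots,y_n$, so our results do not cover it as written.

## 4. RELATED WORK

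The closest work is that of Lu and Miklau [7, 8], to whom the chain construction belongs. They built on the noisy higher-order sensitivity bounds of Karwa et al. [6], an approach also developed by Nguyen et al. [9]. The noisy-bound mechanisms of [6, 8] have $\delta>0$. We know of no earlier proof of pure privacy for a repaired chain mechanism.

Pure privacy with data-dependent noise is available by other routes. These include smooth sensitivity [10, 5], ladder functions [12], inverse sensitivity [1], the piecewise Laplace mechanism [3], and purification of approximately private mechanisms [13]. We do not claim better accuracy than these methods.

Several of our ingredients have precedents. Formula (2) applies the smoothing construction of Nissim et al. [10] to a noisy scale. Bun and Steinke [2] use Laplace noise with a secret log-normal scale to obtain concentrated differential privacy. Accumulating privacy loss along a continuous path, as we do for Theorem 3.7, appears in Hladík and Tětek [5]. Inequality (6) below is an instance of Chebyshev's association inequality.

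## 5. CONCLUSION AND FUTURE WORK

The privacy theorem for the published chain mechanism is false. Its budget is nevertheless attainable at every chain length, with a short proof, once the intermediate bounds are floored and kept secret. Shifting the noise recovers the published error as well. Bayesian ERGM estimation with the bounds treated as latent variables remains to be studied.

## APPENDIX

Part A is the entire proof of the main theorem.

### A. The main theorem

**Proof of Lemma 3.5.** Put $m(y)=y\,h(y)$ and $u=l/b$. Then
$$b\,H(l,b)=\mathbb E\left[\frac{m\big(b\,\psi(u+E)\big)}{\psi(u+E)}\right]=e^{u}\int_u^\infty\frac{m\big(b\,\psi(s)\big)}{\psi(s)}\,e^{-s}\,ds.\tag{3}$$

(a) Fix $l$ and increase $b$. The denominator $\psi(l/b+E)$ does not increase. The numerator does not decrease, because $m$ is nondecreasing and
$$b\,\psi(l/b+E)=\sup_{r\ge0}\big(l+b(E+r)\big)e^{-r}.$$

(b) Fix $b$. The integral in (3) shows that $e^{-u}H$ is nonincreasing in $u$. The expectation shows that $e^{u}H$ is nondecreasing in $u$, since both $m(b\,\psi(u+E))$ and $e^u/\psi(u+E)$ are. These two facts give (b) for $l'\ge l$ and $l'\le l$, respectively. □

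**Proof of Theorem 3.4.** Fix a measurable $O\subseteq\mathbb R$. Run the algorithm with numbers $a_0\in\mathbb R$ and $a_1,\dots,a_n\ge0$ in place of $l_0(x),\dots,l_n(x)$. Let $h_i(y)$ be the probability of an output in $O$ when the run is continued from $y_i=y$. The function $h_i$ depends only on $a_0,\dots,a_{i-1}$.

The Laplace density gives
$$y\,h_1(y)=\frac{\epsilon_0}{2}\int_O e^{-\epsilon_0|t-a_0|/y}\,dt,\tag{4}$$
so $h_1$ is regular. For $i\ge1$ we have $h_{i+1}(y)=H(a_i,y/\epsilon_i)$, where $H$ is formed from $h_i$. By Lemma 3.5(a) and induction, every $h_i$ is regular. Using (4) for $i=0$ and Lemma 3.5(b) for $i\ge1$, we obtain:
$$\text{changing $a_i$ by $d$ multiplies $h_{i+1}(y)$ by at most } e^{\epsilon_i|d|/y}.\tag{5}$$

Given neighbors $x,x'$, change $a_i$ from $l_i(x)$ to $l_i(x')$ in the order $i=0,1,\dots,n$. The probability of $O$ is $\mathbb E[h_{i+1}(y_{i+1})]$, and step $i$ does not affect the law of $y_{i+1}$. At that step the higher links still use $x$. Hence $\psi(s)\ge s$ (or $y_{n+1}=g$, when $i=n$) and (1) give
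$$y_{i+1}\ge l_{i+1}(x)\ge|l_i(x)-l_i(x')|.$$
By (5), step $i$ multiplies the probability of $O$ by at most $e^{\epsilon_i}$. Multiplying over $i$ proves the theorem. □

### B. The published mechanism

**Proof of Theorem 3.1(b).** Two exponential laws with scale $b$ and left endpoints $l,l'$ share mass $e^{-|l-l'|/b}$. Consider runs on neighbors $x,x'$ that agree on $y_{i+1}$. Since $y_{i+1}\ge|l_i(x)-l_i(x')|$, they can be coupled to agree on $y_i$ with probability at least $e^{-\epsilon_i}$. All the bounds therefore agree with probability at least $e^{-(\epsilon_1+\dots+\epsilon_n)}$.

When they agree, $y_1\ge|f(x)-f(x')|$, so the two conditional densities of $\tilde y$ are within a factor $e^{\epsilon_0}$. Disagreement contributes at most $1-e^{-(\epsilon_1+\dots+\epsilon_n)}$ to the probability of any event. □

**Proof of Lemma 3.3.** (a) The event $y<\mathsf{GS}_f$ has probability zero on a graph that maximizes $\mathsf{LS}_f$. Pure privacy transfers null events to neighbors, and hence to all graphs.

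(b) Both graphs have $f=0$, so on either one
$$\frac{\Pr[|\tilde y|\le t]}{t}=\mathbb E\left[\frac{1-e^{-\epsilon_0t/y_1}}{t}\right]\qquad(t>0).$$
On $x'$ we have $y_1\ge1$, and this is at most $\epsilon_0$. On $x$ we have $y_1=E_1/\epsilon_1$. By Fatou's lemma, the lower limit as $t\downarrow0$ is then at least $\epsilon_0\epsilon_1\mathbb E[1/E_1]=\infty$. □

### C. Error and the shifted mechanism

**Proof of Theorem 3.6.** Given $y_1$, the final noise has mean zero and variance $2y_1^2/\epsilon_0^2$, so it suffices to bound $\mathbb E[y_1^2]$. Suppressing the argument $x$, define
$$Q(w_1,\dots,w_n)=l_1+\frac{w_1}{\epsilon_1}\Big(l_2+\frac{w_2}{\epsilon_2}\Big(\cdots\Big(l_n+\frac{w_n}{\epsilon_n}\,g\Big)\cdots\Big)\Big).$$
Algorithm 1 has $y_1=Q(E_1,\dots,E_n)$. Since $\psi$ is 1-Lipschitz, $\psi(u+s)\le u+\psi(s)$ for $u\ge0$. Algorithm 2 therefore has $y_1\le Q(W_1,\dots,W_n)$, where $W_i=\psi(E_i)$. Direct integration gives
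$$\mathbb E[W_i]=3/e<1.105,\qquad \mathbb E[W_i^2]=6/e-1/e^2<2.075.$$

With its other arguments fixed, $Q=A+Bw_i$ for some $A,B\ge0$. Since $\mathbb E[E_i]=1$ and $\mathbb E[E_i^2]=2$,
$$\begin{aligned}1.06\,\mathbb E[(A+BE_i)^2]-\mathbb E[(A+BW_i)^2]&\ge0.06A^2-0.09AB+0.045B^2\\&\ge0.045(A-B)^2\ge0.\end{aligned}$$
Replacing the $n$ variables one at a time completes the proof. □

**Proof of Theorem 3.7.** For the error, repeat the preceding argument with $W_i=\psi(E_i-\frac13)$. Now
$$\mathbb E[W_i]=\tfrac{10}{3}e^{-4/3}<1,\qquad\mathbb E[W_i^2]=6e^{-4/3}-e^{-8/3}<2,$$
so no replacement increases $\mathbb E[Q^2]$.

For privacy, we use the following fact. If $w\ge0$ is bounded and $e^{2s}w(s)$ is nondecreasing on $[0,\infty)$, then
$$\mathbb E\big[(E-\tfrac13)\,w(E)\big]\ge0.\tag{6}$$
Indeed, $(s-\frac13)w(s)\ge(s-\frac13)e^{2/3-2s}w(\frac13)$ for all $s\ge0$, and $\mathbb E[(E-\frac13)e^{-2E}]=0$.

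Write $u=l/b$, $v=u-\frac13$ and $Y=b\,\psi(v+E)$. For regular $h$, put $m(y)=y\,h(y)$ and redefine $H(l,b)=\mathbb E[h(Y)]$.

*Step 1: Lemma 3.5 still holds.* The proof of (b) is unchanged, with $v$ in place of $u$. For (a), we must show that
$$M(b)=\mathbb E\big[m(Y)/\psi(v+E)\big]$$
is nondecreasing. Since $m(y)=\int_0^\infty\mathbf 1[m(y)>z]\,dz$ and $Y$ has no atoms, it suffices to treat $m\equiv1$ and $m=\mathbf 1_{[\tau,\infty)}$ with $\tau>0$. The first case is immediate. In the second,
$$M(b)=\int_\sigma^\infty\frac{e^{v-s}}{\psi(s)}\,ds,\qquad\sigma=\max\{v,\ \psi^{-1}(\tau/b)\}.$$

Put $\gamma=\psi(\sigma)/\psi'(\sigma)=\max(\sigma,1)$. Both $\sigma$ and $M$ are locally Lipschitz in $b$. For almost every $b$, the quantity $-b\sigma'(b)$ equals $u$ or $\gamma$, and
$$bM'(b)=\frac{e^{v-\sigma}}{\psi(\sigma)}\big(-b\sigma'(b)-u\rho\big),\qquad\rho=\mathbb E\left[\frac{\psi(\sigma)}{\psi(\sigma+E)}\right].$$
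Convexity of $\psi$, followed by (6) with $w(s)=1/(\gamma+s)$, gives
$$\rho\le\mathbb E\left[\frac{\gamma}{\gamma+E}\right]\le\frac{\gamma}{\gamma+1/3}.$$
Since $u=v+\frac13\le\gamma+\frac13$, we get $u\rho\le\min(u,\gamma)$. Thus $M'\ge0$ almost everywhere, which proves (a).

*Step 2: $Y$ bounds $l$ on average.* Let $w(s)$ be the value of $h(Y)/Y$ when $E=s$. This function is bounded, and
$$e^{2s}w(s)=\frac{m\big(b\,\psi(v+s)\big)}{b^2}\left(\frac{e^s}{\psi(v+s)}\right)^2$$
is nondecreasing. Multiplying $Y\ge l+b(E-\frac13)$ by $w(E)$ and applying (6) gives
$$\mathbb E[h(Y)]\ge l\;\mathbb E[h(Y)/Y].\tag{7}$$

*Step 3: the hybrid argument.* Follow the proof of Theorem 3.4. By Step 1, every $h_i$ is regular and (5) holds. The change of $a_n$ costs at most $e^{\epsilon_n}$, because $y_{n+1}=g$.

For $i<n$, put $L=l_{i+1}(x)$. If $L=0$, then $a_i$ does not change. Otherwise condition on $y_{i+2}$, and let $F(a)$ be the conditional probability of $O$ when $a_i=a$. Under this conditioning, $y_{i+1}$ is bounded away from zero. So there is a constant $K$ with
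$$e^{\epsilon_i|d|/y_{i+1}}\le1+\epsilon_i|d|/y_{i+1}+Kd^2\qquad(|d|\le L).$$
Combining this with (5), and with (7) for $h=h_{i+1}$ and $l=L$, gives
$$F(a+d)\le\big(1+\epsilon_i|d|/L+Kd^2\big)F(a).$$

Move from $l_i(x)$ to $l_i(x')$ in $k$ equal steps, each of length at most $L/k$. The total factor is at most $(1+\epsilon_i/k+KL^2/k^2)^k$, which tends to $e^{\epsilon_i}$ as $k\to\infty$. Averaging over $y_{i+2}$ and multiplying over $i$ completes the proof. □
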